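# The Exact Cost of Optimal Strong Convexity without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear rates for distributionally robust and composite optimization have been stated under optimal strong convexity (quadratic growth) alone. We determine what this assumption gives for a smooth non-convex objective with condition number $\kappa$ in dimension $d$. The optimal number of gradient queries is $\max\{1,B\}^{d/2}e^{o(d)}$, where $B$ depends on how many minimizers are allowed. It equals $(\kappa+5)/8$ for one minimizer, $\kappa(\kappa+1)/(4\kappa-2)$ for any bound between two and $e^{o(d)}$, and $\kappa/2$ without a bound. The lower bounds hold for all randomized algorithms, and deterministic algorithms attain them.

## 1 Introduction

A model that must tolerate shifts in its data distribution is often trained on a penalized worst-case loss $\max_p\sum_i p_if_i(x)-\gamma D(p)$. Haddadpour, Kamani, Mahdavi and Karbasi [1] approach such distributionally robust optimization (DRO) problems through the composite problem

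$$\min_{x\in\mathbb R^d}\ \Psi(x)=r(x)+\frac1m\sum_{i=1}^m h_i(x)+f\Big(\frac1m\sum_{i=1}^m g_i(x)\Big).\tag{1}$$

Their fastest rate, $O((m+\kappa\sqrt m)\ln(1/\epsilon))$, is stated for *optimally strongly convex* objectives. These satisfy

$$\Psi(x)-\Psi^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2\quad\text{for all }x,\tag{2}$$

where $X^*$ is the set of minimizers. They present (2) as a weakening of the Polyak–Łojasiewicz (PL) condition, and remark that the dependence on $\kappa$ leaves room for improvement.

Condition (2) is weaker than PL only for non-convex objectives, and there it permits spurious local minima [4]. We find the best possible complexity in this setting. Our **contributions** are as follows.

- We determine the exact exponential rate for objectives with one minimizer, and for objectives with few minimizers. The rates differ: allowing a second minimizer makes the problem exponentially harder for every $\kappa>2$.
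- For arbitrary solution sets, we show that the complexity is $(\kappa/2)^{d/2}$ up to a polynomial in $d$ and a factor $\ln(e/\epsilon)$. Multistart gradient descent attains it.
- We show that the assumptions of [1] for KL and $\chi^2$ DRO force infinitely many minimizers and $\kappa\ge2$, unless the objective is constant. Under them the complexity is $m(\kappa/2)^{d/2}$, up to the same factors. In particular, [1, Theorem D.1] needs a further hypothesis such as convexity.

All proofs are in the appendix.

### 1.1 Related Work

**Quadratic growth and linear rates.** For convex objectives, (2) gives linear convergence [3]. The rate in [1] is derived from Zhang and Xiao [2], whose summary of results lists convexity as an assumption. Our results do not conflict with that case. Dimension-free lower bounds under PL appear in [7], and for finite sums in [8]. The closest non-convex result is due to Abbaszadehpeivasti, de Klerk and Zamani [5], who prove that gradient descent converges linearly under (2) when $\kappa<2$.

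**Global optimization.** Exponential lower bounds obtained by hiding a well go back to Nemirovski and Yudin [9]; see also [10]. Bazarova, Beznosikov and Gasnikov [6] minimize functions lying between two parabolas with $(O(d\kappa))^{d/2}$ queries per stage. We know of no published result that identifies the base of the exponential under smoothness and (2).

**Techniques.** Our hard instances use Lasry–Lions envelopes [11] and random coverings in the manner of Rogers [12]. Algorithm 2 follows the halving principle of online learning [14]. Its analysis for one minimizer combines Eldan's stochastic localization [15] with reflection coupling [16].

## 2 From Composite Optimization to Query Complexity

**The model.** Let $\Psi:\mathbb R^d\to\mathbb R$, with $d\ge2$, be $L$-smooth (its gradient is $L$-Lipschitz) and satisfy (2). Put $\kappa=L/\mu\ge1$. The modulus in [1, Definition 1] is our $\mu/2$.

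An algorithm knows $L$, $\mu$, a point $x_0$ and a bound $\Delta\ge\Psi(x_0)-\Psi^*$. A query at $x$ returns $\Psi(x)$ and $\nabla\Psi(x)$. Given $\epsilon\in(0,1)$, the algorithm must output $\hat x$ with $\Psi(\hat x)-\Psi^*\le\epsilon\Delta$, with probability at least $2/3$.

Let $N_k(d,\kappa,\epsilon)$ be the least positive query budget that suffices for all such $\Psi$ with $1\le|X^*|\le k$. The value $k=\infty$ imposes no bound. Define

$$B_1(\kappa)=\max\Big\{1,\frac{\kappa+5}{8}\Big\},\qquad B_k(\kappa)=\max\Big\{1,\frac{\kappa(\kappa+1)}{4\kappa-2}\Big\}\quad(2\le k<\infty).$$

We write $\mathbb B(x,R)$ for a closed Euclidean ball.

| Reference | Minimizers | Queries for fixed $\epsilon$ | Type |
|---|---|---|---|
| [5], $\kappa<2$ | any number | independent of $d$ | upper |
| [6] | one | $(O(d\kappa))^{d/2}$ | upper |
| **Theorem 4.1**, $\kappa\ge3$ | one | $\big(\frac{\kappa+5}{8}\big)^{d/2}e^{o(d)}$ | upper and lower |
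| **Theorem 4.1**, $\kappa\ge2$ | at most $k$, $2\le k=e^{o(d)}$ | $\big(\frac{\kappa(\kappa+1)}{4\kappa-2}\big)^{d/2}e^{o(d)}$ | upper and lower |
| **Theorem 4.2**, $\kappa\ge2$ | any number | $(\kappa/2)^{d/2}d^{\pm O(1)}$ | upper and lower |

*Table 1: Bounds under (2) without convexity.*

**DRO with KL or $\chi^2$ divergence.** In these formulations of [1], $r$ is constant, and their Assumption 1 makes $\Psi$ globally Lipschitz. This places them in the last row of Table 1.

**Claim 2.1.** *If $\Psi$ is smooth, Lipschitz and non-constant and satisfies (2), then $X^*$ is unbounded and $\kappa\ge2$.*

## 3 Proposed Algorithms

Each algorithm is described by one stage, which reduces the bound $\Delta$. The next stage starts from its output. For arbitrary solution sets we use the following method, with $L=1$.

> **Algorithm 1: Multistart gradient descent**
>
> 1. Cover $\mathbb B(x_0,\sqrt{2\kappa\Delta})$ by the fewest balls of radius $2(1-1/d)\sqrt\Delta$.
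> 2. From each center, take $\lceil\log_2d\rceil$ steps $x\leftarrow x-\nabla\Psi(x)$.
> 3. Return the best point queried.

For finite $k$, we instead eliminate candidates for $X^*$. Fix $B>B_k(\kappa)$. Increase $\kappa$ strictly, and to at least $2$, while keeping $B>B_k(\kappa)$. After rescaling the argument and the values of $\Psi$, we may assume

$$\mu=1/\kappa,\qquad L=1-\theta<1,\qquad x_0=0,\qquad\Delta=1/(8\kappa).$$

Then $\operatorname{dist}(0,X^*)\le1/2$.

A *probe* at $y$ computes approximations to

$$V(y)=\max_x\big[\Psi(x)-\tfrac12\|x-y\|^2\big]$$

and to $\xi(y)$, where $y+\xi(y)$ is the maximizer. This maximization is strongly concave, so probes are cheap. For a finite set $X$ and a radius $R$, put

$$\Lambda_X(y)=\max_{\|w\|\le R}\Big[\frac{\operatorname{dist}(w,X)^2}{2\kappa}-\frac{\|w-y\|^2}{2}\Big],\qquad U_X(y,\xi)=\min_{z\in X}\Big[\langle\xi,y-z\rangle+\frac{\|y-z\|^2}{4}\Big].$$

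Appendix C.2 shows that

$$\Lambda_{X^*}(y)\le V(y)-\Psi^*\le U_{X^*}(y,\xi(y)).\tag{3}$$

A probe can therefore refute a candidate for being too far or too near. The key lemma finds a probe that refutes many candidates unless it reveals a good point.

**Lemma 3.1 (Separation).** *Let $k=1$ or $2\le k=e^{o(d)}$, and fix $\kappa\ge2$ and $B>B_k(\kappa)$. There is $\sigma>0$ such that, for every $\eta\in(0,1)$, there are $R$ independent of $d$ and $p=B^{-d/2}e^{-o(d)}$ with the following property for large $d$.*

*Let $P$ be any finitely supported distribution on sets $X$ that have at most $k$ points and meet $\mathbb B(0,1)$. Then some $y\in\mathbb B(0,R)$ and $a\ge0$ satisfy*

$$P\big[U_X(y,\xi)\le a+\eta\big]\ge\frac{p}{1+\|\xi\|}\quad\text{for every }\xi,\tag{4}$$

$$P\big[\Lambda_X(y)\ge(1+\sigma)a-\eta\big]\ge p.\tag{5}$$

The constants $\eta,\delta$ and the number of rounds $n$ below are set in Appendix C.2.

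> **Algorithm 2: Candidate elimination**
>
> For each guess $\hat\Psi$ in a $\delta$-grid of $[\Psi(0)-\Delta,\Psi(0)]$:
>
> 1. Take a $\delta$-net $\mathcal N$ of $\mathbb B(0,2R+1)$. The candidates are its subsets of size at most $k$ that meet $\mathbb B(0,1)$.
> 2. Repeat for $n$ rounds, or until no candidate remains:
>    - Obtain $y$ from Lemma 3.1, with $P$ uniform on the remaining candidates.
>    - Query $\Psi(y)$. Compute estimates $\hat V,\hat\xi$ of $V(y),\xi(y)$ with error at most $\delta$.
>    - Keep only the candidates with $\Lambda_X(y)-\eta\le\hat V-\hat\Psi\le U_X(y,\hat\xi)+\eta$.
>
> Return the best point queried over all guesses.

Algorithm 2 economizes on queries only. We make no claim about its running time.

## 4 Complexity Analysis

### 4.1 Objectives with Few Minimizers

**Theorem 4.1.** *Fix $\kappa\ge1$, and let $k=1$ or $2\le k=e^{o(d)}$. For every $\epsilon\in(0,1)$,*

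$$\tfrac23B_k(\kappa)^{(d-1)/2}-1\ \le\ N_k(d,\kappa,\epsilon)\ \le\ B_k(\kappa)^{d/2}e^{o(d)}\ln(e/\epsilon).$$

*The $o(d)$ term does not depend on $\epsilon$, and the upper bound is attained deterministically. In particular, $\lim_{d\to\infty}N_k(d,\kappa,\epsilon)^{2/d}=B_k(\kappa)$.*

**Comparison with previous results.** The method of [6] does not need a smooth objective, but on smooth ones it uses $e^{\Theta(d\ln d)}$ queries. Theorem 4.1 replaces this by a single exponential with the optimal base.

### 4.2 Objectives with Arbitrary Solution Sets

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $d\ge2$, $\kappa\ge2$ and $\epsilon\in(0,1)$,*

$$\frac{2(\kappa/2)^{d/2}}{27\,d\ln d}-1\ \le\ N_\infty(d,\kappa,\epsilon)\ \le\ Cd^{7/2}\ln d\,\Big(\frac\kappa2\Big)^{d/2}\ln\frac e\epsilon.$$

*Algorithm 1 attains the upper bound. The lower bound holds even for bounded Lipschitz objectives.*

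Thus no algorithm extends the dimension-free guarantee of [5] to any $\kappa>2$.

For problem (1), a component query returns the values and derivatives of one pair $h_i,g_i$. Let $L_\Phi=L_h+\ell_fL_g+\ell_g^2L_f$ be the smoothness bound of [1], in which $\ell$ denotes Lipschitz constants and $L$ smoothness constants.

**Corollary 4.3.** *Consider (1) with constant $r$, under (2) and Assumptions 1 and 2 of [1], with $\kappa=L_\Phi/\mu\ge2$. Its optimal number of component queries satisfies both bounds of Theorem 4.2 multiplied by $m$.*

**Remark 1.** The factor $m$ in the lower bound uses the fact that Assumption 1 of [1] constrains only the average of the $h_i$. The exponential factor does not. If all losses equal the hard function $\Psi$, the penalized DRO objective is $\Psi$ for either divergence.

The bound $L_\Phi$ is also nearly exact for the KL formulation $g_i=e^{\Psi/\gamma}$, with $f=\gamma\ln$ on $[1,\infty)$. Rescaling makes $\Psi$ $1$-smooth with values in $[0,c]$, for any $c>0$, without changing $\kappa$. Then $\|\nabla\Psi\|^2\le2c$, so $L_\Phi\le e^{2c/\gamma}(1+4c/\gamma)$. This tends to $1$ as $c\to0$.

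**Remark 2.** For large $\kappa$ the three bases are about $\kappa/8$, $\kappa/4$ and $\kappa/2$. Informally, with $L=1$, a well of depth $c$ is visible within squared distance $4c$, and (2) forces the surrounding plateau up to height $\operatorname{dist}^2/(2\kappa)$. On the unit sphere, the squared distance to one hidden point can reach $4$, while the squared distance to an antipodal pair is at most $2$. For a set with covering radius one it is at most $1$. Extra minimizers allow a lower plateau, and hence narrower wells.

## 5 Conclusion

Without convexity, optimal strong convexity gives a linear rate whose cost per stage is exponential in the dimension once $\kappa$ passes a small constant. We found the exact base in three regimes. We have not determined the base when $k$ is a prescribed exponential in $d$, or when (1) has a non-constant convex term $r$. We also have not shown that the factor $\ln(e/\epsilon)$ is necessary.

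# Appendix

## A General Lemmas

We use the following covering bound. For $t\ge1$, a ball of radius $t$ in $\mathbb R^d$ can be covered by at most

$$C_0d^{5/2}t^d\tag{6}$$

unit balls, where $C_0$ is absolute. This is due to Rogers [13] for $d\ge9$. For smaller $d$ it follows from the volume bound $(3t)^d$.

The next inequality is known; see the proof of Theorem 6 in [5].

**Lemma A.1.** *If $\Psi$ is $1$-smooth and $z$ is a minimizer, then*

$$4(\Psi(x)-\Psi^*)\le2\|x-z\|^2-\|x-\nabla\Psi(x)-z\|^2.$$

*Proof.* Put $\xi=\nabla\Psi(x)$. For every $w$,

$$\Psi(x)+\langle\xi,w-x\rangle-\tfrac12\|w-x\|^2\le\Psi(w)\le\Psi^*+\tfrac12\|w-z\|^2.$$

Take $w=(x+z+\xi)/2$ and expand. ∎

**Proof of Claim 2.1.** Take $L=1$. Lipschitz continuity and (2) bound $\operatorname{dist}(\cdot,X^*)$. Hence $X^*$ is unbounded, and $M=\sup(\Psi-\Psi^*)$ is finite and positive. Since $\Psi(x+\nabla\Psi(x))\ge\Psi(x)+\frac12\|\nabla\Psi(x)\|^2$, the gradient tends to zero along any maximizing sequence $x_j$. Lemma A.1 and (2) give

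$$\Psi(x_j)-\Psi^*\le\tfrac14\operatorname{dist}(x_j,X^*)^2+o(1)\le\kappa M/2+o(1).$$

Thus $\kappa\ge2$. ∎

**Lemma A.2.** *Suppose $\phi+\frac14\|\cdot\|^2$ is closed, proper and convex. Then the envelope $E\phi(x)=\min_y[\phi(y)+\frac12\|x-y\|^2]$ is $1$-smooth.*

*Proof.* The function $H=\frac12\|\cdot\|^2-E\phi$ is the conjugate of the $\frac12$-strongly convex function $\phi+\frac12\|\cdot\|^2$. So $H$ is convex and $2$-smooth. Hence $u=\nabla H(x)-\nabla H(x')$ satisfies $\|u\|^2\le2\langle u,x-x'\rangle$. This is equivalent to $\|x-x'-u\|\le\|x-x'\|$. ∎

**Lemma A.3.** *Let $\Psi$ be a random instance with $\Psi^*=0$ and $\Psi(0)\le c$, and let $\Psi_0\ge c>0$ be a fixed function. Suppose that at each fixed $x$, the values and gradients of $\Psi$ and $\Psi_0$ agree with probability at least $1-p$. Then, with $x_0=0$ and $\Delta=c$, any successful algorithm needs $N\ge2/(3p)-1$ queries.*

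*Proof.* Fix the random seed and run the algorithm on $\Psi_0$ for at most $N$ queries. With probability at least $1-(N+1)p$, the two functions agree to first order at all queries and at the output. On that event the run on $\Psi$ is identical, and its output has value at least $c>\epsilon\Delta$. Averaging over seeds gives $(N+1)p\ge2/3$. ∎

## B Proof of the Lower Bounds

Throughout this appendix $L=1$.

### B.1 Theorem 4.1

It suffices to treat $k\in\{1,2\}$ with $B_k(\kappa)>1$, so $\kappa>2$. Define $\tau\in(0,1)$ by $1-\tau^2=1/B_k(\kappa)$, and put $c=(1-\tau^2)/4$. Substitution gives

$$c=\frac{1+3\tau^2}{2(\kappa-1)}\quad(k=1),\qquad c=\frac1{2\kappa}+\frac{\tau^2}{2(\kappa-1)}\quad(k=2).\tag{7}$$

Let $u$ be uniform on the unit sphere. For $k=1$, set $S=\{u\}$ and

$$\psi(y)=\frac{\|y-u\|^2}{2(\kappa-1)}.$$

For $k=2$, set $S=\{u,-u\}$. Write $y=tu+y_\perp$ with $y_\perp\perp u$, and put

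$$\psi(y)=\frac{\|y_\perp\|^2}{2(\kappa-1)}+\frac{1-t^2}{2\kappa}\quad\text{if }|t|\le1,\qquad\psi(y)=\infty\quad\text{otherwise}.$$

In both cases $\psi$ vanishes on $S$, the function $\psi+\frac14\|\cdot\|^2$ is closed and convex, and

$$E\psi\ge\operatorname{dist}(\cdot,S)^2/(2\kappa).\tag{8}$$

Indeed, the envelope of $\|\cdot\|^2/(2(\kappa-1))$ is $\|\cdot\|^2/(2\kappa)$. For $k=2$ we also use $1-t^2+\kappa(s-t)^2\ge1+s^2-2st\ge(1-|s|)^2$ for $|t|\le1$.

**The instance.** Let $\bar x$ be the projection of $x$ onto $\mathbb B(0,\tau)$, and let $\mathcal C=\{x:|\langle x,u\rangle|\le\tau\|x\|\}$. Define

$$q_x(y)=c+\langle x-\bar x,y-\bar x\rangle-\tfrac14\|y-\bar x\|^2,\qquad\phi=\max\Big\{\psi,\ \sup_{x\in\mathcal C}q_x\Big\},\qquad\Psi=E\phi.$$

Let $x\in\mathcal C$ and $z=\pm u$. Then $\langle x-\bar x,z-\bar x\rangle\le0$, because either $x=\bar x$, or $\bar x=\tau x/\|x\|$ and $\langle x/\|x\|,z\rangle\le\tau$. Also

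$$\|z-\bar x\|^2\ge1+\|\bar x\|^2-2\tau\|\bar x\|\ge1-\tau^2=4c.$$

Hence $q_x(z)\le0$, and $\phi$ vanishes on $S$. By Lemma A.2 and (8), $\Psi$ is $1$-smooth, has $X^*=S$ and $\Psi^*=0$, and satisfies (2) with $\mu=1/\kappa$.

**Indistinguishability.** Put $\Psi_0(x)=c+\frac12\|x-\bar x\|^2$ and fix $x\in\mathcal C$. Every $q_{x'}$ is at most $c$ on $\mathbb B(0,\tau)$, by the projection inequality. Since $\|\bar x\|\le\tau$ and $|\langle\bar x,u\rangle|\le\tau^2$, equation (7) gives $\psi(\bar x)\le c$. Thus $\phi(\bar x)\le c$ and $\Psi(x)\le\Psi_0(x)$.

Conversely, the convex function $q_x+\frac12\|x-\cdot\|^2$ has zero gradient at $\bar x$, where its value is $\Psi_0(x)$. So $\Psi(x)\ge\Psi_0(x)$.

Therefore $\Psi=\Psi_0$ on $\mathcal C$. Their gradients agree there too, since $\mathcal C$ is the closure of its interior.

For a unit vector $e$, the variable $1-\langle e,u\rangle^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution. Rescaling the beta integral bounds its distribution function at $s$ by $s^{(d-1)/2}$. So $\Pr[x\notin\mathcal C]\le(1-\tau^2)^{(d-1)/2}$ for every $x$, and Lemma A.3 finishes the proof. ∎

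### B.2 Theorem 4.2 and Corollary 4.3

**A thin covering.** Let $\omega$ be the volume of the unit ball. Choose $n=\lfloor8\cdot2^dd\ln d/\omega\rfloor+1$ independent uniform points in the torus $\mathbb R^d/2\mathbb Z^d$. A ball of radius $1-1/d$ has volume at least $\omega/4$. It therefore misses all the points with probability at most $e^{-n\omega/2^{d+2}}<d^{-2d}$.

The regular grid with $d^{2d}$ points is a $1/d$-net of the torus. By a union bound, some choice of the $n$ points has covering radius at most $1$. Lift it to a periodic subset of $\mathbb R^d$ and apply a uniform random shift. The resulting set $S$ has $\operatorname{dist}(\cdot,S)\le1$, and for every $x$ and $\rho\le1$,

$$\Pr[\operatorname{dist}(x,S)\le\rho]\le n\omega\rho^d/2^d\le9d\ln d\cdot\rho^d.$$

**The instance.** Put $c=1/(2\kappa)$ and

$$\psi=\min\{c,\tfrac14\operatorname{dist}(\cdot,S)^2\},\qquad\phi(y)=\sup_w\big[\psi(w)-\tfrac14\|y-w\|^2\big],\qquad\Psi=E\phi.$$

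Lemma A.2 shows that $\Psi$ is $1$-smooth. Taking $w=x$ shows $\Psi(x)\ge\psi(x)$. Moreover $\Psi\le\phi\le c$, and $\phi=0$ on $S$.

Since $\kappa\ge2$ and $\operatorname{dist}(\cdot,S)\le1$, we have $\psi\ge\operatorname{dist}(\cdot,S)^2/(2\kappa)$. So (2) holds with $X^*=S$. The function $\Psi$ is Lipschitz because $\|\nabla\Psi\|^2\le2\Psi\le2c$.

Finally, $\Psi=c$ wherever $\operatorname{dist}(\cdot,S)>\sqrt{2/\kappa}$. Lemma A.3 with $\Psi_0=c$ and $p=9d\ln d\,(2/\kappa)^{d/2}$ proves the lower bound of Theorem 4.2.

For Corollary 4.3, let $r$, $f$ and all $g_i$ vanish, and draw an independent uniform index $I$. Set $h_I=c+m(\Psi-c)$, and $h_i=c$ for $i\ne I$. A fixed component query now differs from the constant answer with probability at most $p/m$. The proof of Lemma A.3 gives $(N/m+1)p\ge2/3$. ∎

## C Proof of the Upper Bounds

### C.1 Theorem 4.2 and Corollary 4.3

By (2), some minimizer $z$ lies in the ball covered by Algorithm 1. Consider a run $x^0,x^1,\dots,x^n$ with $n=\lceil\log_2d\rceil$ and $\|x^0-z\|^2\le4(1-1/d)^2\Delta$. Let $\Gamma=\min_{j<n}\Psi(x^j)-\Psi^*$.

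Lemma A.1 gives $\|x^{j+1}-z\|^2\le2\|x^j-z\|^2-4\Gamma$. Iterating,

$$0\le2^n\|x^0-z\|^2-4\Gamma(2^n-1),$$

so $\Gamma\le(1-1/d)\Delta$. Thus $\lceil d\ln(1/\epsilon)\rceil$ stages suffice.

By (6) and $(1-1/d)^{-d}\le4$, each stage has at most $4C_0d^{5/2}(\kappa/2)^{d/2}$ starting points. This proves Theorem 4.2. For Corollary 4.3, simulate each query with $m$ component queries. ∎

### C.2 Theorem 4.1

We use the normalization of Section 3.

**Probes.** The maximizer $x=y+\xi(y)$ is the fixed point of the $(1-\theta)$-contraction $x\mapsto y+\nabla\Psi(x)$. In particular $\xi(y)=\nabla\Psi(x)$, and

$$\|\xi(y)\|\le(1-\theta)\big(\operatorname{dist}(y,X^*)+\|\xi(y)\|\big).$$

So $\|\xi(y)\|\le G:=(R+1)/\theta$ for $\|y\|\le R$. Iterating the contraction from $y$ gives $V(y)$ and $\xi(y)$ to accuracy $\delta$, with a number of queries independent of $d$.

The left inequality in (3) follows from (2) and the definition of $V$. For the right inequality, Lemma A.1 gives, for each $z\in X^*$,

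$$V(y)-\Psi^*=\Psi(x)-\Psi^*-\tfrac12\|\xi(y)\|^2\le\langle\xi(y),y-z\rangle+\tfrac14\|y-z\|^2.$$

**Parameters.** Take $\sigma$ from Lemma 3.1 and choose $\eta$ with $4\eta/\sigma+3\eta\le\Delta/2$. This fixes $R$ and $p$.

Round $X^*\cap\mathbb B(0,2R+1)$ to the net to obtain a candidate $X^\circ$. A minimizer nearest to any $w\in\mathbb B(0,R)$ lies in $\mathbb B(0,2R+1)$. Hence $\operatorname{dist}(w,X^\circ)\le\operatorname{dist}(w,X^*)+\delta$.

Consider a guess with $|\hat\Psi-\Psi^*|\le\delta$. All vectors in the tests have norms bounded in terms of $R$ and $G$. So (3) holds for $X^\circ$ and the estimates up to an error $O_{R,G}(\delta)$. Fix $\delta\le\eta/2$, independent of $d$, so that this error is at most $\eta$. Then $X^\circ$ is never removed.

We may take $|\mathcal N|=e^{O(d)}$, and there are at most $|\mathcal N|^k$ candidates. Set

$$n=\big\lceil(G+2)\,p^{-1}(1+k\ln|\mathcal N|)\big\rceil.$$

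**Progress.** In a round for this guess, put $\hat c=\hat V-\hat\Psi$ and let $a$ be given by Lemma 3.1. There are three cases.

- If $\hat c>a+2\eta$, all candidates in the event (4) with $\xi=\hat\xi$ are removed.
- If $\hat c<(1+\sigma)a-2\eta$, all candidates in the event (5) are removed.
- Otherwise $a\le4\eta/\sigma$, and $\Psi(y)-\Psi^*\le V(y)-\Psi^*\le\hat c+2\delta\le\Delta/2$.

The first two cases remove at least a fraction $p/(G+2)$ of the candidates. They cannot occur in all $n$ rounds, since $X^\circ$ survives. Hence one stage halves $\Delta$ with $B^{d/2}e^{o(d)}$ queries. Run $\lceil\log_2(1/\epsilon)\rceil$ stages. As $B>B_k(\kappa)$ was arbitrary, the theorem follows. ∎

## D Proof of Lemma 3.1

For a distribution $Q$ on $\mathbb R^d$, let $b(Q)$ be its mean and $v(Q)=\mathbb E_Q\|Z-b(Q)\|^2$.

Both cases use the following observation. Suppose $Q$ is supported in a unit ball, $y=b(Q)$, and $v(Q)/4\le a\le1/4$. The variable $F=\langle\xi,y-Z\rangle+\frac14\|y-Z\|^2$ has mean at most $a$ and is at least $-2\|\xi\|$. Markov's inequality gives

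$$Q[F\le a+\eta]\ge\frac{\eta}{2+2\|\xi\|}.\tag{9}$$

### D.1 Several minimizers

Put $\alpha=\eta/4$, $M=8k/\alpha$, $R=1/\alpha+2$ and

$$1+\sigma=\frac{2B}{\kappa}+\frac{2(B-1)}{\kappa-1}.$$

The inequality $B>\kappa(\kappa+1)/(4\kappa-2)$ says exactly that $\sigma>0$.

**Step 1: choose a center.** Start with $o=0$ and $s=1$. Suppose some $o'\in\mathbb B(o,\alpha)$ makes the event $\operatorname{dist}(o',X)^2\le s-\alpha^2$ have probability at least $1/M$. Then condition the current distribution on this event and replace $(o,s)$ by $(o',s-\alpha^2)$. Repeat while possible.

There are at most $\alpha^{-2}$ moves, so the final center has $\|o\|\le1/\alpha$. Translate it to the origin, and let $Z$ be a point of $X$ nearest to the origin. Then $\|Z\|^2\le s\le1$.

By the stopping rule, $\|Z\|^2\le s-\alpha^2$ has probability below $1/M$. So does $\langle Z,e\rangle\ge\alpha$ for each unit vector $e$, since it implies $\|Z-\alpha e\|^2\le s-\alpha^2$.

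Condition once more, on $\|Z\|^2>s-\alpha^2$. The resulting distribution $P'$ satisfies

$$P'\le2M^{1/\alpha^2}P,\qquad P'[\langle Z,e\rangle\ge\alpha]\le2/M\quad\text{for all unit }e.$$

**Step 2: choose a cell.** By (6), we can partition $\mathbb B(0,\sqrt s)$ into $H\le C_0d^{5/2}B^{d/2}$ cells, each contained in a ball of radius $\sqrt{s/B}$. Let $Y$ be the conditional mean of $Z$ given its cell, under $P'$. Jensen's inequality gives $\mathbb E(\langle Y,e\rangle-\alpha)_+\le2/M$. Hence $P'[\langle Y,e\rangle>2\alpha]\le1/(4k)$.

Draw $X'\sim P'$ independently. By a union bound over its points, the event

$$\langle Y,z\rangle\le2\alpha\|z\|\quad\text{for all }z\in X'\tag{10}$$

fails with probability at most $1/4$. So the cells for which it fails with conditional probability above $1/2$ have total mass at most $1/2$. The cells of mass below $1/(4H)$ have total mass at most $1/4$.

Choose a cell of neither kind. Let $y$ be its conditional mean, and put $a=s/(4B)$.

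**Step 3: verify the two bounds.** The variance of $Z$ in this cell is at most $s/B$. Hence (9) applies within the cell, and

$$1\ge\|y\|^2\ge s-\alpha^2-s/B.$$

Put $\lambda=\kappa/(\kappa-1)\le2$ and $w=\lambda y$. Both $y$ and $w$ lie in the original ball $\mathbb B(0,R)$.

With $P'$-probability at least $1/2$, the set $X'$ satisfies (10) with $Y=y$. Each $z\in X'$ has $\|z\|^2>s-\alpha^2$, so on this event

$$\|w-z\|^2-\lambda^2\|y\|^2\ge\|z\|^2-8\alpha\|z\|\ge(1-4\alpha)\|z\|^2-4\alpha\ge s-9\alpha.$$

Using $\lambda^2/\kappa-(\lambda-1)^2=1/(\kappa-1)$, we obtain

$$\Lambda_{X'}(y)\ge\frac{s-9\alpha}{2\kappa}+\frac{\|y\|^2}{2(\kappa-1)}\ge(1+\sigma)a-3\alpha.$$

Thus (4) and (5) hold with $p=\eta/(16HM^{1/\alpha^2})$. This is at least $B^{-d/2}e^{-o(d)}$, because $k=e^{o(d)}$. ∎

### D.2 One minimizer

For the smaller base $B_1$, we must reweight $P$ in two opposite directions. The next lemma measures how far apart the two reweightings can be driven.

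**Lemma D.1.** *Fix $B>1$ and $\eta\in(0,1)$, and let $d\ln B\ge1$. Let $P$ be a finitely supported distribution on $\mathbb R^d$ whose support has diameter at most $1$. There are distributions $Q,Q'\le B^{d/2}e^{O(d^{4/5})}P$ with*

$$v(Q')\ge v(Q),\qquad\|b(Q)-b(Q')\|^2\ge4(B-1)v(Q)-\eta.$$

*The implied constant depends only on $B$ and $\eta$.*

*Proof.* Put $T=d\ln B$, $\beta=T^{-1/10}$ and $\zeta=\eta/(12B)$. Let $(W,W^0)$ be a standard Brownian motion in $\mathbb R^d\times\mathbb R$. Starting from $Q_0=P$, solve

$$dQ_t(z)=Q_t(z)\Big[\frac{\langle z-b_t,dW_t\rangle}{\sqrt{v_t+\zeta}}+\beta\big(\|z-b_t\|^2-v_t\big)\,dW^0_t\Big],\tag{11}$$

where $b_t=b(Q_t)$ and $v_t=v(Q_t)$. The first term is stochastic localization. The second will force $\|z-b_t\|$ to concentrate.

This is a finite system whose coefficients are smooth near the simplex and sum to zero. Each coordinate is a stochastic exponential. So there is a global strong solution, and it is a martingale of probability vectors.

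Let $Q'_t$ solve the same equation driven by $(-W,W^0)$. It has the same law as $Q_t$.

**Step 1: the means separate.** Let $C_t$ be the covariance matrix of $Q_t$. The $dW$ coefficient of the martingale $b_t$ is $C_t/\sqrt{v_t+\zeta}$. By Itô's formula,

$$dv_t=\sum_z\|z-b_t\|^2\,dQ_t(z)-d[b]_t,\tag{12}$$

where $[b]$ is the total quadratic variation. Its rate is at least

$$\frac{\operatorname{tr}C_t^2}{v_t+\zeta}\ge\frac{v_t^2}{d\,(v_t+\zeta)}\ge\frac{v_t-\zeta}{d}.$$

Hence $e^{t/d}(v_t-\zeta)$ is a supermartingale. The same holds for $v'_t$, and therefore for $\nu_t=\min\{v_t,v'_t\}$.

The $dW$ coefficient of $b_t-b'_t$ is $A_t=C_t/\sqrt{v_t+\zeta}+C'_t/\sqrt{v'_t+\zeta}$. It satisfies $\operatorname{tr}A_t^2\ge(\operatorname{tr}A_t)^2/d\ge4(\nu_t-\zeta)/d$. Consequently

$$\mathbb E\|b_T-b'_T\|^2\ge\frac4d\int_0^Te^{(T-t)/d}\,\mathbb E(\nu_T-\zeta)\,dt=4(B-1)\,\mathbb E(\nu_T-\zeta).\tag{13}$$

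**Step 2: distances concentrate.** Let $s_t$ be the variance of $\|z-b_t\|^2$ under $Q_t$. By (12), $v_t$ has nonpositive drift and $dW^0$ coefficient $\beta s_t$. So $(1-v_t)^2\in[0,1]$ has drift at least $\beta^2s_t^2$. Therefore $\mathbb E\int_0^Ts_t^2\,dt\le\beta^{-2}$, and Hölder's inequality gives

$$\mathbb E\int_0^T\sqrt{s_t}\,dt\le T^{3/4}\beta^{-1/2}=T^{4/5}.\tag{14}$$

**Step 3: the densities are mostly bounded.** Given the Brownian path, draw $Z\sim Q_T$. By the martingale property, $Z$ has law $Q_t$ given the path up to time $t$.

Let $H_t(z)\in\mathbb R^{d+1}$ be the bounded coefficient vector in the brackets of (11). Given $Z=z$, the path has density $Q_T(z)/P(z)$ with respect to Wiener measure. By Girsanov's theorem,

$$\ln\frac{Q_T(Z)}{P(Z)}=\mathcal M+\frac12\int_0^T\|H_t(Z)\|^2dt,\qquad\mathbb E\mathcal M^2=\mathbb E\int_0^T\|H_t(Z)\|^2dt,$$

where $\mathcal M$ is a Brownian stochastic integral conditionally on $Z$. Moreover

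$$\|H_t(Z)\|^2\le1+\zeta^{-1}\big|\|Z-b_t\|^2-v_t\big|+\beta^2.$$

By (14), the last two terms have expected time integral at most $2T^{4/5}/\zeta$. It follows that $\mathbb E|\mathcal M|\le\sqrt{3T/\zeta}\le2T^{4/5}/\zeta$, and

$$\mathbb E\Big(\ln\frac{Q_T(Z)}{P(Z)}-\frac T2\Big)_+\le\frac{3T^{4/5}}{\zeta}.$$

Put $K=T/2+3T^{4/5}/\zeta^2$, and let $\varrho$ be the $Q_T$-mass of the points with $Q_T(z)>e^KP(z)$. Markov's inequality gives $\mathbb E\varrho\le\zeta$.

**Step 4: truncate.** Delete these points from $Q_T$ and add $\varrho P$. This gives a distribution $Q\le(e^K+1)P$ within total variation distance $\varrho$ of $Q_T$. Since the diameter is at most $1$, the mean and the variance each change by at most $\varrho$.

Define $Q'$ from $Q'_T$ in the same way. By (13),

$$\mathbb E\Big[\|b(Q)-b(Q')\|^2-4(B-1)\min\{v(Q),v(Q')\}\Big]\ge-4\zeta-12(B-1)\zeta>-\eta.$$

Choose a realization for which the bracket is at least $-\eta$. Exchange $Q$ and $Q'$ if necessary. ∎

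**Proof of Lemma 3.1 for $k=1$.** Now $P$ is a distribution on points of the unit ball. Apply Lemma D.1 with tolerance $\eta/4$ after scaling by $1/2$, and scale back. Set

$$y=b(Q),\qquad a=v(Q)/4,\qquad R=3,\qquad1+\sigma=\frac{2(4B-3)}{\kappa-1}.$$

Here $\sigma>0$ because $B>(\kappa+5)/8$. Inequality (9) and the density bound on $Q$ give (4).

The maximum defining $\Lambda_{\{z\}}(y)$ is attained at $w=y+(y-z)/(\kappa-1)\in\mathbb B(0,3)$. Its value is $\|y-z\|^2/(2(\kappa-1))\in[0,2]$. Its mean under $Q'$ is

$$\frac{\|b(Q)-b(Q')\|^2+v(Q')}{2(\kappa-1)}\ge\frac{(4B-3)v(Q)-\eta}{2(\kappa-1)}\ge(1+\sigma)a-\frac\eta2.$$

A variable with values in $[0,2]$ is at least its mean minus $\eta/2$ with probability at least $\eta/4$. The density bound on $Q'$ now gives (5), with $p=B^{-d/2}e^{-O(d^{4/5})}$. ∎
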